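# Exact Posterior Simulation from Sub-samples at Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many likelihood terms must be evaluated to obtain an exact draw from a smooth, strongly log-concave posterior given a large data set. Let $n$ be the number of records, $d$ the dimension and $\Lambda$ a bound on the curvature of the individual terms. After the usual control variate pre-processing, our algorithm returns independent draws with exactly the posterior law, at an expected $O(\Lambda d\log^7(3\Lambda d))$ single-record evaluations each, whatever the value of $n$. Conversely, every exact algorithm needs order $\min(n,\Lambda d)$ evaluations per draw, even if it shares its work among exponentially many draws. The main tool is a procedure that converts bounded random vectors of unknown mean into an exactly Gaussian vector with that mean. Applied at every time scale, it allows the Langevin diffusion to be simulated from sub-samples without error.

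**Keywords:** Bernoulli factory; Control variates; Langevin diffusion; Lower bounds; Perfect simulation; Sub-sampling.

## 1 Introduction

A posterior density built from $n$ records takes order $n$ operations to evaluate, and standard Markov chain Monte Carlo pays this price at every iteration. Pollock et al. (2020) showed that it can be avoided without changing the target. Their ScaLE algorithm simulates a killed Brownian motion whose quasi-stationary distribution is the posterior, and after pre-processing it inspects two records at each potential killing time. However, it recovers the posterior only in the limit of infinite running time and infinitely many particles, and its complexity analysis holds the dimension $d$ fixed. That paper leaves open both the joint choice of time and particle number and the case of large $n$ and $d$. We address the question underlying these problems: *how many records must be consulted for each exact draw?*

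Earlier work falls into three groups: samplers that are exact in the limit, approximate samplers with explicit complexity bounds, and perfect samplers.

The first group includes ScaLE, the Zig-Zag process (Bierkens et al., 2019) and several variants of Metropolis–Hastings (Maclaurin and Adams, 2014; Cornish et al., 2019; Zhang et al., 2020). Lower bounds are known for restricted families of algorithms. Zhang et al. (2020) bound the batch size of a single stateless Metropolis–Hastings step, and Johndrow et al. (2020) bound the efficiency of sub-sampling chains under assumptions on their control variates.

The second group begins with stochastic gradient Langevin dynamics (Welling and Teh, 2011). Write $K$ for the largest curvature of a term relative to the smallest curvature of their average. For convex terms, Lee et al. (2021) reach total variation error $\varepsilon$ with $\tilde O(K^2d)$ evaluations, where $\tilde O$ hides logarithms, including that of $1/\varepsilon$. Chen et al. (2026a) give such guarantees for stochastic gradients with light-tailed noise, and the bound $\tilde O(n+K\sqrt{nd})$ for finite sums. With full gradients, the dependence on $d$ can be reduced much further (Chen et al., 2026b; OpenAI, 2026). All these guarantees allow a positive error.

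The third group removes the error, by coupling or regeneration (Propp and Wilson, 1996; Murdoch and Green, 1998; Flegal and Herbei, 2012; Lee et al., 2014). Göbel et al. (2024) do so at little extra cost for rapidly mixing chains on finite spaces, and Ou and Wang (2026) give an exact log-concave sampler from noiseless gradients in fixed dimension. Diffusions can also be simulated exactly over finite times (Beskos and Roberts, 2005; Blanchet et al., 2026). These results do not determine the cost of exact sub-sampling as the dimension grows.

We show that this cost is $\Lambda d$ per draw for $n\ge\Lambda d$, up to logarithms. The parameter $\Lambda$ lies between $K$ and $K^2$. It is of order $K$ for convex terms and a well-conditioned posterior, and there our exact sampler improves on the approximate finite-sum bounds just quoted.

The algorithm has three components. The first absorbs sub-sampling noise *exactly* into Gaussian noise; approximate absorption is a familiar idea (Vollmer et al., 2016; Das et al., 2023). The second divides the noise among dyadic time scales, so that one large batch serves many small steps. The third removes the burn-in error by killing at a small known rate and regenerating.

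Section 2 states the main results. Section 3 builds the sampler from Gaussian gradient estimates, and Section 4 obtains these from sub-samples. Section 5 proves the complexity bounds and Section 6 gives examples. Technical proofs are collected in the appendices.

## 2 Exact sub-sampling

Let the posterior be proportional to $\prod_{i=0}^nf_i(\theta)$, where $f_0$ is the prior. Choose a centre $\hat\theta$ and a preconditioner $A$, and write $\theta=\hat\theta+Ax$. Set
$$u_i(x)=-n\log f_i(\theta)-\log f_0(\theta)-c_i\cdot x-c_i',\qquad U=\frac1n\sum_{i=1}^nu_i,$$
with constants chosen so that $\sum_ic_i=0$, $\nabla u_i(0)=\nabla U(0)$ and $u_i(0)=0$. The target is then $\pi\propto e^{-U}$. This is the gradient control variate of Pollock et al. (2020). One pass through the data gives $\nabla U(0)$, after which $u_i$ can be computed from record $i$ alone.

An *evaluation* returns the value, gradient and Hessian of one $u_i$ at one point. The *cost* of an algorithm is its number of evaluations. We write $\|\cdot\|$ for the operator norm.

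**Condition 1.** *Each $u_i$ is twice continuously differentiable, with $u_i(0)=0$ and $|\nabla u_i(0)|\le\sqrt d$. For a known $\Lambda\ge1$ and all $x$,*
$$\max_i\|\nabla^2u_i(x)\|\le\Lambda,\qquad\frac1n\sum_i\big(\nabla^2u_i(x)\big)^2\preceq\Lambda\,\mathrm{Id}.$$

**Condition 2.** *$\nabla^2U(x)\succeq\mathrm{Id}$ for all $x$.*

Throughout, $L=\log(3\Lambda d)$, and $C,c$ are positive absolute constants that may change between appearances. Thus $e^{CL}$ denotes a polynomial bound in $\Lambda d$.

**Theorem 1.** *Under Conditions 1 and 2, Algorithm 2 terminates almost surely and its output has law exactly $\pi$. Its expected cost is at most $C\Lambda dL^7$, and its expected number of other operations is at most $e^{CL}$.*

*Proof.* See Section 5. ∎

The other operations are exact real arithmetic, elementary functions, draws from standard distributions, and draws from the one-dimensional layered Brownian bridge described in Appendix B.

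**Theorem 2.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, $n\ge20$, $\Lambda\ge20$ and $1\le k\le2^{d/2-2}$. Suppose an algorithm returns $k$ independent draws from $\pi$ whenever Conditions 1 and 2 hold. Then on the input $u_1=\dots=u_n=|x|^2$ its expected cost is at least*
$$c\,k\min(n,\Lambda d).$$

*Proof.* See Section 5.1. ∎

Theorem 2 places no restriction on memory or computation, so it covers any pre-processing and any control variates built from evaluations. In particular, when $\Lambda d\ge n$, no exact algorithm for this class has a per-draw cost sub-linear in $n$.

Many likelihoods lose their curvature far from the mode. The following extension allows for this.

**Corollary 1.** *For an absolute constant $C_0$, an exact sampler with the bounds of Theorem 1 exists if Condition 1 holds, $U$ is convex, and $\nabla^2U(x)\succeq\mathrm{Id}$ for $|x|\le C_0\sqrt{dL}$.*

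*Proof.* See Appendix F. ∎

Let $I$ denote a uniformly random index. Condition 1 and Jensen's inequality give
$$\|\nabla^2U\|\le\sqrt\Lambda,\qquad \mathbb E|\nabla u_I(x)-\nabla u_I(y)|^2\le\Lambda|x-y|^2,\qquad\mathbb E|\nabla u_I(x)|^2\le\Lambda(|x|+\sqrt d)^2.\tag{1}$$
Let $\nu$ be the uniform density on the cube $[-\Lambda^{-1/2},\Lambda^{-1/2}]^d$, and let $\mathcal Z=\int e^{-U}$. Under both conditions, Taylor's theorem gives $|x|^2/4-d\le U(x)\le d+\Lambda|x|^2$. Hence
$$\mathcal Z^{-1}\le e^d\Lambda^{d/2},\qquad e^{-U(x)}\le e^{d-|x|^2/4},\qquad\nu e^{U}\le e^{CdL},\qquad\nu\le e^{CdL}\pi.\tag{2}$$

## 3 Implementing the sampler

### 3.1 Simulating coins

We use the linear Bernoulli factory of Huber (2016) in the following form.

**(F)** *Given independent coins of unknown probability $q$, and a known $A>0$ with $Aq\le0.9$, an $Aq$-coin can be produced with at most $C(1+A)$ tosses on average.*

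**Lemma 1.**

*(a) Given independent copies of a variable in a known interval $[-a,a]$, with mean $\psi\ge0$, a coin of probability $e^{-\psi}/3$ can be produced from at most $C(1+a)^2$ copies on average.*

*(b) Given independent Gaussian variables with unknown mean $\mu\in[-1,1]$ and known variance at most 1, an unbiased estimator of $\mu$ bounded by $C$ can be produced from at most $C$ of them on average.*

*Proof.* See Appendix A. ∎

Costs are added as in Wald's identity. If each call of a subroutine has conditional expected cost bounded by a quantity known when the call is made, the expected total is bounded by the expected sum of these quantities.

### 3.2 Simulating the Langevin diffusion

The diffusion
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t$$
is reversible with respect to $\pi$. Call a vector a *Gaussian gradient at $y$* if its conditional law, given the past, is $\mathrm N(\nabla U(y),\Lambda d\,\mathrm{Id})$. Such vectors suffice for a path-space rejection sampler in the style of Beskos and Roberts (2005).

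> **Algorithm 1.** One step from $y$, with time $t'$ remaining.
>
> 1. Set $s=|y|+\sqrt d$, $h=\min\{t',1/(2\Lambda s^2)\}$ and $h'=h/(1-h\sqrt\Lambda)$.
> 2. Obtain a Gaussian gradient $Z$ at $y$. Set $W=-h'Z+(2h'-h'^2\Lambda d)^{1/2}\xi$, where $\xi\sim\mathrm N(0,\mathrm{Id})$.
> 3. Propose $\omega_t=y+tW/h+\sqrt2\,b_t$, where $b$ is a Brownian bridge from 0 to 0 on $[0,h]$.
> 4. With probability $e^{-\Psi(\omega)-1}/3$, advance time by $h$ and return $y+W$. Otherwise go to Step 2.

Here, with $\gamma=\nabla U(y)$,
$$\begin{aligned}\Psi(\omega)={}&\frac{U(y+W)-U(y)-\gamma\cdot W}2+\frac{\sqrt\Lambda}4|W|^2\\&+\int_0^h\Big(\frac{|\nabla U|^2}4-\frac{\Delta U}2\Big)(\omega_t)\,dt-\frac{h'}4|\gamma|^2-\frac d2\log\frac{h'}h.\end{aligned}\tag{3}$$

**Proposition 1.** *Under Condition 1, the accepted path is a Langevin path from $y$ on $[0,h]$. Algorithm 1 can be implemented with, on average, at most $C$ evaluations and $C$ Gaussian gradients, the latter all at $y$.*

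*Proof.* See Appendix B. ∎

### 3.3 Simulating from the stationary distribution

Assume both conditions. Choose an absolute constant $C_1$ sufficiently large, then $C_2$ sufficiently large, and set
$$R=C_1\sqrt{dL},\qquad p=e^{-C_2L},\qquad\delta=\frac1{4\Lambda Rd},\qquad T=2\log\frac{4R}{p\delta},\qquad\kappa(x)=\frac{p(|x|+\sqrt d)}{4R}.$$
Let $\zeta$ have density $\chi(z)\propto e^{-|z|/\delta}$, independently of the diffusion. Let $\mathcal K(x,\cdot)$ be the law of $X_T+\zeta$ when $X_0=x$. Then $\pi\mathcal K=\pi*\chi$.

The next result splits $\mathcal K$ into a part that ignores the starting point and a residual that can be sampled directly. Splittings of this type underlie the method of Murdoch and Green (1998). Ours comes from killing and regeneration, as in Wang et al. (2021), applied along an interpolation between starting points.

**Proposition 2.** *There are probability measures $\mathcal R(x,\cdot)$ such that*
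$$\mathcal K(x,\cdot)=e^{-\kappa(x)}\,\nu\mathcal K+(1-e^{-\kappa(x)})\,\mathcal R(x,\cdot).\tag{4}$$
*A draw from $\mathcal R(x,\cdot)$ requires one Langevin path, started within distance $|x|+\sqrt d$ of the origin and observed at $T$ and at the points of a rate $\Lambda$ Poisson process on $[0,T]$. Its further expected cost is at most $Te^{CL}$.*

*Proof.* Let $x_0\sim\nu$. Start the diffusion at $(1-\theta)x_0+\theta x$, and let $q_\theta$ be the law of $X_T+\zeta$. Thus $q_0=\nu\mathcal K$ and $q_1=\mathcal K(x,\cdot)$.

The derivative $\mathcal J_t$ of $X_t$ with respect to its starting point solves $\dot{\mathcal J}_t=-\nabla^2U(X_t)\mathcal J_t$. At each Poisson time $t_l$, form an independent unbiased estimator $\hat H_l$ of $\nabla^2U(X_{t_l})$ with
$$\tfrac12\mathrm{Id}\preceq\hat H_l\preceq(\Lambda+\tfrac12)\mathrm{Id}.\tag{5}$$
Appendix C.1 does this at expected cost $e^{CL}$. Set
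$$\hat{\mathcal J}=e^{-T/2}\prod_l\Big(\mathrm{Id}-\Lambda^{-1}\big(\hat H_l-\tfrac12\mathrm{Id}\big)\Big),$$
with later factors on the left. Given the path, the mean of this expression, as a function of $T$, solves the same linear equation as $\mathcal J$. So $\hat{\mathcal J}$ is unbiased for $\mathcal J_T$. By (5), $\|\hat{\mathcal J}\|\le e^{-T/2}$.

For bounded measurable $f$, the function $y\mapsto\mathbb Ef(y+\zeta)$ has the bounded continuous gradient $\mathbb E[f(y+\zeta)\zeta/(\delta|\zeta|)]$. Writing $\kappa=\kappa(x)$, the chain rule gives
$$\frac d{d\theta}q_\theta(f)=\kappa\,\mathbb E[w\,f(X_T+\zeta)],\qquad w=\frac{\zeta\cdot\hat{\mathcal J}(x-x_0)}{\kappa\delta|\zeta|}.$$
The choice of $T$ ensures $|w|\le1$.

Keep $\zeta$ with probability $(1+w)/2$, and otherwise replace it by $-\zeta$. Since $w$ is odd in $\zeta$, the resulting value of $X_T+\zeta$ has law $r_\theta(f)=\mathbb E[(1+w)f(X_T+\zeta)]$. Therefore $dq_\theta/d\theta=\kappa(r_\theta-q_\theta)$, and
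$$q_1=e^{-\kappa}q_0+\int_0^1\kappa e^{-\kappa(1-\theta)}r_\theta\,d\theta.$$
This is (4). To sample $\mathcal R(x,\cdot)$, draw $\theta\in[0,1]$ with density proportional to $e^{\kappa\theta}$, and then draw from $r_\theta$. ∎

It remains to decide when to use the residual, and to remove the added noise $\zeta$.

**Lemma 2.** *There are procedures, terminating almost surely on every input, with the following properties. The constants do not depend on $C_2$.*

*(a) Given $x'\sim\pi$, the first returns a point with sub-probability density $p^{-1}(1-e^{-\kappa(x)})\pi(x)$, and otherwise returns nothing. Its expected cost is at most $e^{CL}$.*

*(b) Given $Y\sim\pi*\chi$, the second returns a draw from $\pi$. Its expected cost is at most $C$.*

*Proof.* See Appendix C.2. ∎

> **Algorithm 2.** The exact sampler.
>
> 1. With probability $p$, obtain $x'$ from an independent run of Algorithm 2 and apply Lemma 2(a) to it.
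> 2. If Step 1 returned a point $x$, draw $Y\sim\mathcal R(x,\cdot)$. Otherwise draw $X_0\sim\nu$, simulate $X_T$ by Algorithm 1, and set $Y=X_T+\zeta$.
> 3. Apply Lemma 2(b) to $Y$ and output the result.

## 4 Sub-sampling

### 4.1 Simulating a Gaussian vector with unknown mean

**Theorem 3.** *Let $g_1,g_2,\dots$ be independent copies of a random vector $g\in\mathbb R^d$ with unknown mean $\mu$. Suppose $|g|\le G$ and $\mathbb E|g|^2\le V$, for known $0<V\le G^2$. Then a draw from $\mathrm N(\mu,\mathrm{Id})$ can be generated from, on average, at most*
$$C\,(1+V+G\sqrt d)\log^2(2G^2/V)$$
*copies. The expected number of other operations is polynomial in $G$ and $d$.*

*Proof.* See Appendix D. ∎

The idea is as follows. With $\varphi$ the standard Gaussian density, the target density is $e^{-\mu\cdot\nabla}\varphi$. We replace the shift operator by an unbiased estimator $\prod_{l\le N}(1-g_l\cdot\nabla/\lambda_N)$, with $N$ random. The resulting random function has the target as its mean. For a suitable choice of $\lambda_N$ it is positive on a large ball, *whatever batch is drawn*, and is dominated there by twice a known Gaussian density. Rejection sampling can therefore be carried out with the batch in hand.

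### 4.2 Constructing scalable Gaussian gradients

Consider running Algorithm 1 up to a time $t\le1$, through grid points $(t_k,y_k)$. There are typically about $\Lambda d$ steps, and a separate use of Theorem 3 at each would cost about $(\Lambda d)^{3/2}$ in total. We reduce this with nested reference points, a device from variance-reduced optimisation (Zhou et al., 2018).

Let $J=\lceil\log_2(\Lambda d)\rceil$ and $\sigma^2=\Lambda d/(J+2)$. For $0\le j\le J$, let $z_j$ be the first grid point whose time lies in the same dyadic interval $[l2^{-j},(l+1)2^{-j})$ as the current time $t_k$. Let $z_{J+1}=y_k$. Then
$$\nabla U(y_k)=\sum_{j=0}^{J+1}D_j,\qquad D_0=\nabla U(z_0),\quad D_j=\nabla U(z_j)-\nabla U(z_{j-1}).$$
Level $j$ holds a stock of independent $\mathrm N(D_j,\sigma^2\mathrm{Id})$ vectors. A Gaussian gradient is formed by removing one vector from each level and adding them. When time enters a new dyadic interval of level $j\le J$, the stock at that level is discarded.

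An empty stock is replenished on demand with $m_j=2^{J+1-j}$ vectors. Apply Theorem 3 to $\sqrt{m_j}/\sigma$ times the single-record estimator of $D_j$, and rescale to obtain $\bar Z\sim\mathrm N(D_j,\sigma^2\mathrm{Id}/m_j)$. Draw standard Gaussian vectors $\xi_1,\dots,\xi_{m_j}$, with average $\bar\xi$. The vectors $\bar Z+\sigma(\xi_l-\bar\xi)$ are independent and have the required law.

For a path $\omega$ on $[0,1]$, define
$$H(\omega)=\sup_{0\le s<t\le1}\frac{|\omega_t-\omega_s|}{\max(t-s,2^{-J})^{1/2}},\qquad S(\omega)=\sqrt d+|\omega_0|+H(\omega).$$

**Theorem 4.** *Under Condition 1 alone, for any starting point and any $t\le1$, $X_t$ can be simulated exactly at expected cost at most $CL^4\Lambda d^{-1}\,\mathbb E\,S(X)^4$.*

*Proof.* A vector still in stock has had no influence on the trajectory. Given the trajectory and the vectors already used, the next vectors taken from the levels are therefore independent with the stated laws. Their sum is a Gaussian gradient, and exactness follows from Proposition 1.

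Write $S=S(X)$, and let $S_k\le S$ be the same quantity computed from the grid points up to $t_k$. For $j\ge1$ we have $|z_j-z_{j-1}|\le2^{(1-j)/2}S_k$. Also $m_j/\sigma^2\le CL2^{-j}$. By Condition 1 and (1), Theorem 3 applies at every level, including $j=0$, with
$$G=C\sqrt L\,\Lambda S_k2^{-j},\qquad V=G^2/\Lambda.$$
Since $S_k\ge\sqrt d$ and $\Lambda d2^{-j}\ge1/4$, a replenishment has expected cost at most
$$CL^3\Lambda S_k^22^{-j}\le CL^3m_jS_k^2/d.$$
Each manufactured vector can thus be charged $CL^3S_k^2/d$. As $S_k$ increases with $k$, the charge may be calculated when the vector is used.

There are at most $1+2\Lambda S^2$ steps. Each uses at most $CL$ vectors in conditional expectation, so the used vectors cost at most $CL^4\Lambda d^{-1}\mathbb ES^4$. The unused vectors number at most $\sum_{j\le J}2^jm_j\le CL\Lambda d$, and cost at most $CL^4\Lambda\,\mathbb ES^2$. The remaining evaluations in Algorithm 1 cost at most $C\Lambda\,\mathbb ES^2$. Since $S^2\ge d$, the result follows. ∎

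## 5 Complexity

**Lemma 3.** *Assume Conditions 1 and 2. For $t\ge0$, let $S$ be evaluated on the path $(X_{t+s})_{s\le1}$. If $X_0\sim\nu$, then $\mathbb ES^4\le Cd^2L^2$. If $X_0=x$, then $\mathbb ES^4\le e^{CL}(1+|x|)^4$. Every other fixed moment has a corresponding polynomial bound.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 1.* The depth of the recursion is geometric and every subroutine terminates, so the algorithm terminates.

Let $\Phi(\alpha)$ be the output law when the recursive call is replaced by a draw from a law $\alpha$. If $\alpha=\pi$, Step 1 returns a point with sub-probability density $(1-e^{-\kappa})\pi$. By (4), $Y$ then has law $\pi\mathcal K=\pi*\chi$, and Lemma 2(b) gives $\Phi(\pi)=\pi$. The actual output law is also a fixed point of $\Phi$. Since $\Phi$ contracts total variation by the factor $p$, that law is $\pi$.

Consider the expected cost of one level of the recursion. By Theorem 4 and Lemma 3, simulating from $\nu$ costs at most $C\lceil T\rceil\Lambda dL^6$. Together with Proposition 2, these results show that a draw from $\mathcal R(x,\cdot)$ costs at most $Te^{CL}(1+|x|)^4$. By (2), Step 1 and the residual branch therefore contribute at most
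$$pe^{CL}+Te^{CL}\int\kappa(x)(1+|x|)^4\pi(x)\,dx\le pTe^{CL},$$
where $C$ does not depend on $C_2$. This is bounded once $C_2$ is large. Step 3 costs at most $C$. With $C_2$ fixed we have $T\le CL$, and summing over levels multiplies the cost by $(1-p)^{-1}$.

The other operations in each subroutine are polynomial, in expectation, in $\Lambda$, $d$ and the current $S_k$. The same accounting, with the higher moments in Lemma 3, bounds their total by $e^{CL}$. ∎

### 5.1 Lower bounds

An exact sampler must guard against the possibility that a few records strongly disfavour the neighbourhood of the point it is about to return. In high dimension, different draws have disjoint neighbourhoods, so this check must be repeated for each draw. As in Zhang et al. (2020), the argument compares inputs that agree on every evaluation made.

*Proof of Theorem 2.* If $\Lambda>n$, replace $\Lambda$ by $n$. This shrinks the class and leaves $\min(n,\Lambda d)$ unchanged, so we may assume $n\ge\Lambda\ge20$.

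The stated input has target $\pi_0=\mathrm N(0,\mathrm{Id}/2)$. Put $r=\sqrt d/10$. Bounding the density by its maximum shows that every ball of radius $3r$ has $\pi_0$-mass at most $(18er^2/d)^{d/2}\le2^{-d/2}$.

By rescaling a fixed radial function, choose a smooth $b_z\ge0$ that vanishes outside the ball $B(z,r)$, is at least $c_1d$ on $B(z,r/2)$, and has $\|\nabla^2b_z\|\le1$. Here $c_1>0$ is absolute. For $|z|>r$ and a set $A$ of $a=\lceil4n/\Lambda\rceil$ indices, consider the alternative input
$$u_i(x)=|x|^2+\frac na\,b_z(x)\,\mathbf 1_{i\in A}.$$
Its Hessians have norm at most $2+\Lambda/4$ and mean square at most $(8+\Lambda/4)\mathrm{Id}$, and $U=|x|^2+b_z$. Both conditions therefore hold. For $d\ge2$, its target $\pi_z$ satisfies
$$\pi_z(B(z,r/2))\le2e^{-c_1d}\,\pi_0(B(z,r/2)).\tag{6}$$

Run the algorithm on the original input, with law $\mathbb P_0$ and outputs $X^1,\dots,X^k$. Let $Q(z)$ be the set of indices evaluated somewhere in $B(z,r)$. If $A$ misses $Q(z)$, the run with the same random numbers on the alternative input is identical.

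Put $q=\min(n/2,\,c_1\Lambda d/40)$. Since $a/n\le5/\Lambda\le1/4$, a uniformly chosen $A$ misses any given set of at most $q$ indices with probability at least
$$(1-2a/n)^q\ge e^{-20q/\Lambda}\ge e^{-c_1d/2}.$$
Averaging over $A$, and using (6) with exactness on the alternative input, gives
$$\mathbb P_0\big(X^j\in B(z,r/2),\ |Q(z)|\le q\big)\le2e^{-c_1d/2}\,\pi_0(B(z,r/2)).\tag{7}$$

Let $N_j$ count the evaluations made in $B(X^j,3r/2)$. If $N_j\le q$ and $|X^j|>3r/2$, then every $z\in B(X^j,r/2)$ has $|z|>r$ and $|Q(z)|\le q$. Integrating (7) over $|z|>r$ and dividing by the volume of $B(0,r/2)$ yields
$$\mathbb P_0(N_j\le q)\le2e^{-c_1d/2}+2^{-d/2}.$$

With probability at least $3/4$, $X^j$ is more than $3r$ from all the other outputs. For large $d$, it therefore has this property and satisfies $N_j>q$ with probability at least $1/2$. The balls $B(X^j,3r/2)$ around such outputs are disjoint, so the expected cost is at least $kq/2$. ∎

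This argument uses a few terms of large curvature. The mean square bound in Condition 1 also matters in its own right.

**Proposition 3.** *Let $\Lambda\ge20$, $n\ge\Lambda d$ and $d$ exceed an absolute constant. Restrict attention to inputs satisfying both conditions with $\|\nabla^2u_i\|\le\sqrt\Lambda$. Any algorithm returning one draw from $\pi$ on these inputs has worst-case expected cost at least $c\Lambda d$.*

*Proof.* Take $u_i=(2+\epsilon_i\sqrt\Lambda/2)|x|^2/2$, where the signs $\epsilon_i$ are independent with common mean either $0$ or $C_3/\sqrt{\Lambda d}$. With probability at least $0.99$, the posterior precision is within $5/\sqrt d$ of its mean, and then the input is admissible. From one draw $X$, the statistic $d/|X|^2$ estimates this precision to within $C/\sqrt d$ with probability at least $0.99$.

Let $q$ be the worst-case expected cost, and stop the algorithm after $100q$ evaluations. For large $C_3$, this identifies the mean of the signs with probability at least $0.97$. Pinsker's inequality then requires $q\ge c\Lambda d$. ∎

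### 5.2 Overall complexity

The pre-processing is that of ScaLE: locating a centre and making one pass through the data. Once the centre is known, $k$ independent exact draws cost $O(n+k\Lambda dL^7)$. Table 1 summarises the position.

**Table 1.** Cost per draw after pre-processing, omitting logarithmic factors.

| Method | Guarantee | Cost |
|---|---|---|
| ScaLE | exact in the limit of time and particles | $K^2$, at fixed $d$ |
| Lee et al. (2021) | total variation $\varepsilon$, convex terms | $K^2d$ |
| Algorithm 2 | exact and independent | $\Lambda d$ |
| Any algorithm | exact and independent | at least $\min(n,\Lambda d)$ |

## 6 Examples

### 6.1 Contracting posteriors

Suppose the Hessians of the $\log f_i$ are uniformly bounded, as in Theorem 3 of Pollock et al. (2020). Suppose also that the negative log-posterior has curvature at least a constant times $n^\eta$, with $0<\eta\le1$. After rescaling and centring, $K=O(n^{1-\eta})$ and Condition 1 holds with $\Lambda=K^2$. An exact draw then costs $\tilde O(dn^{2-2\eta})$, with the same exponent in $n$ as ScaLE. When $\eta=1$ the cost is $\tilde O(d)$.

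If the terms are convex, then $(\nabla^2u_i)^2\preceq K\nabla^2u_i$. If in addition $\nabla^2U\preceq\beta\,\mathrm{Id}$, we may take $\Lambda=\beta K$. For bounded $\beta$ the cost falls to $\tilde O(dn^{1-\eta})$, which halves the exponent.

### 6.2 Logistic regression

Take a flat prior, centre at the maximum likelihood estimate, and precondition so that $\nabla^2U(0)=2\,\mathrm{Id}$. Suppose the transformed covariates satisfy $\sum_ia_ia_i^{\mathsf T}\preceq b\,\mathrm{Id}$ and $|a_i|^2\le bd/n$, for a constant $b\ge1$.

Here $\nabla^2u_i=nw_i(x)a_ia_i^{\mathsf T}$ with $0<w_i\le1/4$, so Condition 1 holds with $\Lambda=b^2d$. Since $|\log(w_i(x)/w_i(0))|\le|a_i\cdot x|$, Corollary 1 applies once $n\ge Cbd^2L$. Each exact draw then costs $\tilde O(d^2)$, uniformly in $n$.

## 7 Conclusions

For $n\ge\Lambda d$, exact sampling from the posteriors considered here costs $\Lambda d$ evaluations per draw, up to logarithms. The sampler attaining this has no particle number or burn-in period to choose.

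These are complexity results. The constants are large, the logarithmic factors have not been optimised, and we have not implemented the algorithm. Like ScaLE, it requires known bounds on derivatives. The lower bound treats the terms as black boxes with two derivatives, so further smoothness or algebraic structure may permit lower costs.

Two questions remain. For $n<\Lambda d$, our upper and lower bounds differ. Also, Theorem 4 needs no convexity and so gives an exactly $\pi$-invariant sub-sampling chain for multi-modal targets, whereas Proposition 2 relies on contraction. It would be valuable to obtain independent exact draws at the same cost under a log-Sobolev inequality alone.

## Appendix A: Proof of Lemma 1

(a) Call the variable $\xi$. Put $m=\lceil a+2\rceil$ and $\xi'=(\xi+\log3)/m\in[-1,1]$, with positive and negative parts $\xi'_\pm$. To toss a coin of probability $\exp(-\mathbb E\xi'_\pm)\ge e^{-1}$, draw a Poisson(1) number of copies and let each cause failure with probability $\xi'_\pm$.

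Choose one of these two coins at random and toss it, repeating until a success. This is the two-coin algorithm of Gonçalves et al. (2017). At bounded expected cost, it gives a step of $+1$ or $-1$ with odds $e^{-\mathbb E\xi'}:1$.

A walk with these steps, started at zero, reaches $\pm m$ within $m^2$ steps on average. By the gambler's ruin formula, it ends at $+m$ with odds $r=e^{-\psi}/3$, that is, with probability $q=r/(1+r)\le1/4$. Finally,
$$r=\sum_{k\ge1}2^{-k}(2q)^k.$$
So choose $k$ with probability $2^{-k}$, and succeed if $k$ independent $2q$-coins, obtained from (F), all succeed.

(b) We use the power series method of Nacu and Peres (2005). Add independent noise to raise the variance to 100. The result is positive with a probability $q\in[0.46,0.54]$, and
$$\mu=10\sqrt2\,\mathrm{erf}^{-1}(2q-1)=\sum_{k\ge1}c_k(2q-1)^k,$$
where the series has radius of convergence one.

Two uses of (F) give a coin of probability $3(1-\frac53(1-q))=5q-2$. Scoring it as $\pm1/5$ gives an unbiased estimator of $2q-1$. Choose $k$ with probability $2^{-k}$, and return $2^kc_k$ times a product of $k$ independent such estimators. The result is unbiased and is bounded by $\sup_k|c_k|(2/5)^k<\infty$. ∎

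## Appendix B: Proof of Proposition 1

We have $h\sqrt\Lambda\le1/(2d)$ and $h'\le2h\le1/(\Lambda d)$. So Step 2 is well defined, and $W\sim\mathrm N(-h'\gamma,2h'\mathrm{Id})$.

Take the law of $y+\sqrt2B$ as reference measure. By Girsanov's theorem and Itô's formula, the Langevin path has density
$$\exp\Big\{-\frac{U(y+W)-U(y)}2-\int_0^h\Big(\frac{|\nabla U|^2}4-\frac{\Delta U}2\Big)(\omega_t)\,dt\Big\}.$$
The proposal has density
$$(h/h')^{d/2}\exp\big\{\sqrt\Lambda|W|^2/4-\gamma\cdot W/2-h'|\gamma|^2/4\big\}.$$
The ratio of the two is $e^{-\Psi}$.

By (1), the first two terms of (3) have a non-negative sum. The remaining three are at least $-1/4$, $-1/4$ and $-1/2$ respectively. Hence $\Psi\ge-1$, the rejection sampler is valid, and each trial succeeds with probability $1/(3e)$.

To implement Step 4 we use the layered Brownian bridge (Beskos et al., 2008; Pollock et al., 2016). For each coordinate $b^k$, one can simulate $M_k=\sqrt h\,\lceil\sup_t|b^k_t|/\sqrt h\rceil$ exactly. One can then simulate $b^k$ exactly at successively chosen times, conditionally on what has been revealed. Put
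$$\rho=|W|+\Big(2\sum_kM_k^2\Big)^{1/2}\ge\sup_t|\omega_t-y|.$$
Since $|\gamma|\le\sqrt\Lambda s$, Brownian scaling gives $\mathbb E\rho^4\le C(h^4|\gamma|^4+h^2d^2)\le C\Lambda^{-2}$.

Let $I,I'$ be independent uniform indices, let $\tau$ be uniform on $[0,h]$, and put $E_i=\nabla u_i(\omega_\tau)-\nabla u_i(y)$. Given the path, $\Psi$ is the mean of
$$\frac{u_I(y+W)-u_I(y)-\nabla u_I(y)\cdot W}2+\frac{\sqrt\Lambda}4|W|^2-\frac d2\log\frac{h'}h-\frac h2\Delta u_I(\omega_\tau)+\frac h4E_I\cdot E_{I'}+v\cdot\gamma,$$
where
$$v=\frac h2E_I-\frac{h'-h}4\nabla u_I(y).$$
All terms but the last are computable, and are bounded by $C(1+\Lambda\rho^2)$.

For the last term, the bounds $|E_I|\le\Lambda\rho$, $|\nabla u_I(y)|\le\Lambda s$ and $h'-h\le2\sqrt\Lambda h^2$ give $|v|\sqrt\Lambda s\le1+\sqrt\Lambda\rho$. If $v\ne0$ and $Z$ is a fresh Gaussian gradient, then $v\cdot Z/(|v|\sqrt\Lambda s)$ is Gaussian with mean in $[-1,1]$ and variance $d/s^2\le1$. Lemma 1(b) therefore supplies an unbiased estimator of $v\cdot\gamma$ bounded by $C(1+\sqrt\Lambda\rho)$.

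We now have unbiased estimators of $\Psi+1\ge0$ that are bounded by $C(1+\Lambda\rho^2)$ and independent given the path. Lemma 1(a) performs Step 4 with an expected $C\,\mathbb E(1+\Lambda\rho^2)^2\le C$ of them. ∎

## Appendix C: Auxiliary procedures for Algorithm 2

### C.1 The Hessian estimator

Let $\bar H$ be the average of $m=\lceil256\Lambda^2d^2\rceil$ independent sub-sampled Hessians at the given point. Put $H'=\bar H$ if $\bar H\succeq\frac34\mathrm{Id}$, and $H'=\mathrm{Id}$ otherwise. Let $E=\bar H-H'$.

The mean square Frobenius distance from $\bar H$ to $\nabla^2U$ is at most $\Lambda d/m$, so $\mathbb P(E\ne0)\le16\Lambda d/m$. Each entry satisfies $|E_{ab}|\le2\Lambda$, and hence $\mathbb E|E_{ab}|\le1/(8d)$.

A fresh batch gives a coin of probability $\mathbb E(E_{ab})_\pm/(2\Lambda)$. Using (F), amplify it to a coin $B^\pm_{ab}$ of probability $4d\,\mathbb E(E_{ab})_\pm\le1/2$. Do this for $a\le b$ and extend symmetrically. Then
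$$\hat H=H'+\frac{B^+-B^-}{4d}$$
has mean $\mathbb EH'+\mathbb EE=\nabla^2U$. The correction has norm at most $1/4$, so (5) holds. The expected cost is at most $C\Lambda d^3m$.

### C.2 Proof of Lemma 2

Let $\varphi_4$ be the $\mathrm N(0,4\,\mathrm{Id})$ density. By (2), $e^{-U(x)}/\varphi_4(x)\le e^{Cd-|x|^2/8}$.

(a) Put $m(x)=2(1-e^{-\kappa(x)})/p$. Then $m(x)\le1$ for $|x|\le R$, and $1/4\le m(x)\le|x|/R$ for $|x|>R$. Take each of the following actions with probability $1/2$.

- If $|x'|\le R$, return $x'$ with probability $m(x')$.
- Draw $x\sim\varphi_4$. If $|x|>R$, return $x$ with probability
$$m(x)\,\frac{e^{-U(x)}}{\varphi_4(x)}\,\nu(x')e^{U(x')}.\tag{8}$$

Since $\mathbb E[\nu(x')e^{U(x')}]=1/\mathcal Z$, the returned point has sub-probability density $m\pi/2$, as required.

By (2), the probability (8) is at most $1/3$ when $C_1$ is large. It vanishes unless $x'$ lies in the cube. In that case it equals $e^{-\psi}/3$, where $\psi\ge0$ is a known number plus $U(x)-U(x')$. Replacing $U$ by $u_I$ gives an unbiased estimator of $\psi$ bounded by $C(dL+\Lambda|x|^2)$. Lemma 1(a) gives the stated cost.

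(b) Regard $Y$ as $X+\zeta$ with $X\sim\pi$. If $|Y|\le R$, we draw from the law of $X$ given $Y$. Otherwise we draw from the law of $X$ given only that $|X+\zeta|>R$. The output then has law $\pi$.

*Case $|Y|\le R$.* Put $\Gamma=2\Lambda R$, so that $|\nabla u_i(Y)|\le\Gamma$ and $1/\delta=2\Gamma d$. Propose $z$ with density proportional to $e^{-(1/\delta-\Gamma)|z|}$. Accept $Y+z$ with probability $e^{-\psi}/3$, where
$$\psi=U(Y+z)-U(Y)+\Gamma|z|.$$
Convexity gives $\psi\ge0$, and the accepted point has the required law. The single-record estimator of $\psi$ is bounded by $2\Gamma|z|+\Gamma^2|z|^2$. The variable $|z|$ is Gamma distributed with shape $d$ and rate at least $\Gamma d$, so each fixed moment of $\Gamma|z|$ is bounded. A trial therefore has bounded expected cost and, by Jensen's inequality, success probability at least $c$.

*Case $|Y|>R$.* Propose $x\sim\varphi_4$ and $z\sim2^{-d}\chi(z/2)$. If $|x+z|>R$, accept $x$ with probability
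$$\frac13\,e^d\Lambda^{d/2}\,2^de^{-|z|/(2\delta)}\,\frac{e^{-U(x)}}{\varphi_4(x)}.$$
On this event $|x|>R/2$ or $|z|>R/2$, so the expression is at most $\frac13e^{CdL-R^2/32}\le\frac13$. The accepted pair has density proportional to $\pi(x)\chi(z)\mathbf 1_{|x+z|>R}$, as required.

By (2), a trial succeeds with probability at least $\mathbb P(|Y|>R)/3$. The *unconditional* expected number of trials in this case is therefore at most 3. Lemma 1(a) is invoked only when $|x+z|>R$, which under the proposal has probability at most $e^{Cd-cR^2}$. The estimator it uses is bounded by $C(dL+\Lambda|x|^2+|z|/\delta)$. By the Cauchy–Schwarz inequality, the expected cost of a trial is bounded when $C_1$ is large. ∎

## Appendix D: Proof of Theorem 3

We first obtain the bound $C(1+G^2+G\sqrt d)$, and then improve it using $V$. The notation in this appendix is local.

**The batch.** Put $R=8(\sqrt d+G)$, $a=16GR$, and
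$$\lambda_k=a+\frac k2,\qquad p_k=\frac{e^{-\lambda_k}\lambda_k^k}{2\,k!}\qquad(k\ge0).$$
A classical identity (Jensen, 1902) states that $\sum_{k\ge0}(y+k/2)^ke^{-y-k/2}/k!=2$ for every complex $y$. Taking $y=a+s$ gives
$$\sum_kp_k(1+s/\lambda_k)^k=e^s.\tag{9}$$
In particular the $p_k$ sum to one. Draw $N$ from this distribution. For $k\ge8a$ we have $p_k\le(\frac58e^{3/8})^k$, so $\mathbb EN\le8a+C$.

Set $b_l=g_l/\lambda_N$ for $l\le N$, and $\bar b=\sum_lb_l$. Every batch satisfies
$$|b_l|\le\frac1{16R},\qquad\sum_l|b_l|\le2G,\qquad\sum_m|b_l\cdot b_m|\le\frac1{64},\qquad\sum_l|b_l|^2\le\frac1{64}.\tag{10}$$

**Unbiasedness.** Let $f=\prod_{l\le N}(1-b_l\cdot\nabla)\varphi$. For any $v\in\mathbb R^d$, writing $w=v+\mathrm it$, the Gaussian Fourier integral gives
$$f(z)=\varphi(0)^2\int_{\mathbb R^d}\prod_l(1+b_l\cdot w)\,e^{w\cdot w/2-w\cdot z}\,dt.\tag{11}$$
By (9), the product has mean $e^{\mu\cdot w}$, and its modulus has mean at most $e^{G|w|}$. Fubini's theorem gives
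$$\mathbb Ef(z)=\varphi(z-\mu).\tag{12}$$

**Positivity.** Fix $|z|\le R$. For $A\subseteq\{1,\dots,N\}$, let
$$F_A=\mathbb E_t\prod_{l\in A}(1+b_l\cdot z+\mathrm i\,b_l\cdot t),\qquad t\sim\mathrm N(0,\mathrm{Id}).$$
Taking $v=z$ in (11) shows that $f(z)=\varphi(z)F_{\{1,\dots,N\}}$. Gaussian integration by parts gives the monomer–dimer recursion of Heilmann and Lieb (1972):
$$F_A=(1+b_l\cdot z)F_{A\setminus l}-\sum_{m\in A\setminus l}(b_l\cdot b_m)F_{A\setminus\{l,m\}}.$$
In terms of $x_{A,l}=1-F_A/F_{A\setminus l}$, this reads
$$x_{A,l}=-b_l\cdot z+\sum_{m\in A\setminus l}\frac{b_l\cdot b_m}{1-x_{A\setminus l,m}}.\tag{13}$$
By (10) and induction on $|A|$, we have $|x_{A,l}|\le\frac1{16}+\frac1{48}<\frac14$ and $F_A>0$. Thus $f(z)>0$.

**Domination.** Still with $|z|\le R$, take $v=z-\bar b$ in (11). Then $|b_l\cdot v|\le1/8$, so
$$|1+b_l\cdot w|\le\exp\{b_l\cdot v+(b_l\cdot t)^2\}.$$
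Since $\bar b\cdot v+|v|^2/2-v\cdot z=-|v|^2/2$, we obtain
$$f(z)\le\varphi(z-\bar b)\det\Big(\mathrm{Id}-2\sum_lb_lb_l^{\mathsf T}\Big)^{-1/2}\le2\varphi(z-\bar b).\tag{14}$$

**The sampler.** In each trial, take one of the following actions, each with probability $1/2$.

- Draw a fresh batch and $z\sim\mathrm N(\bar b,\mathrm{Id})$. If $|z|\le R$, accept with probability $f(z)/(6\varphi(z-\bar b))$.
- Draw $z\sim\mathrm N(0,4\,\mathrm{Id})$. If $|z|>R$, accept with probability $e^{-\psi}/6$, where $\psi=|z-\mu|^2/2-|z|^2/8-d\log2$.

In the second action, $\psi\ge0$ by the choice of $R$. Replacing $|z-\mu|^2$ by $(z-g)\cdot(z-g')$, with two fresh copies, gives an unbiased estimator of $\psi$ bounded by $C|z|^2$. Lemma 1(a) applies, and uses an expected $C\,\mathbb E[|z|^4\mathbf 1_{|z|>R}]\le C$ copies.

By (12), a trial outputs $z$ with sub-probability density $\varphi(z-\mu)/12$ on the whole space. Repeating until acceptance gives an exact draw from an expected $C(1+G^2+G\sqrt d)$ copies.

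**Arithmetic.** The first action can be performed without computing $f$. Expand each denominator in (13) as a geometric series. Choose $m$ with probability proportional to $|b_l\cdot b_m|$, and a power $k\ge0$ with probability $3\cdot4^{-k-1}$. Estimate that power by $k$ independent recursive calls, and divide by the selection probabilities. By induction, the resulting estimator of $x_{A,l}$ is unbiased and bounded by $\frac1{16}+\frac1{48}$. The recursion has mean offspring number at most $1/3$.

Randomising the series for $-\log(1-x)$ in the same way gives a bounded unbiased estimator of each term in
$$-\log F_{\{1,\dots,N\}}=-\sum_l\log(1-x_{\{1,\dots,l\},l}).$$
We thus obtain an unbiased estimator of $\log\{2\varphi(z-\bar b)/f(z)\}$ bounded by $C(1+N+GR)$. This logarithm is non-negative by (14). Lemma 1(a) then gives the acceptance coin in polynomial expected time, with no further copies of $g$.

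**Using the second moment.** Let $V'=\max(V,G)$. If $V'\ge G^2$, the bound already proved suffices. Otherwise put $k_*=\lceil\log_2(G/\sqrt{V'})\rceil$. Let class 0 be the event $|g|\le\sqrt{V'}$. For $1\le k\le k_*$, let class $k$ be the event $2^{k-1}\sqrt{V'}<|g|\le2^k\sqrt{V'}$. Class $k$ has probability $q_k\le4^{1-k}$.

Put $A_k=4^k/8$, and toss an $A_kq_k$-coin using (F). On success, draw copies until one falls in class $k$, and return it divided by $A_k$. On failure, return zero. The resulting vector $g^{(k)}$ has mean $\mathbb E[g\,\mathbf 1_{\text{class }k}]$ and norm at most $8\cdot2^{-k}\sqrt{V'}$, and uses at most $C4^k$ copies on average.

Apply the sampler above independently to each $\sqrt{k_*+1}\,g^{(k)}$, add the outputs, and divide by $\sqrt{k_*+1}$. The result is $\mathrm N(\mu,\mathrm{Id})$. The expected number of copies used for class $k$ is at most
$$C(k_*+1)\big(4^k+V'+2^k\sqrt{V'd}\big).$$
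Since $2^k\sqrt{V'}\le2G$ and $4^k\le4G^2/V'\le4G$, summing over $k$ proves the theorem. ∎

## Appendix E: Proof of Lemma 3

Any interval $[s,t]\subseteq[0,1]$ is covered by at most two dyadic intervals of level at most $J$ and length at most $2\max(t-s,2^{-J})$. On a dyadic interval $[a,a+l]$, apply Doob's inequality to $\exp\{|B_t-B_a|^2/(4l)\}$. A union bound over these intervals gives
$$\mathbb P(H(B)>r)\le2^{J+1+d/2}e^{-cr^2}.$$

Let $\bar X$ be the stationary diffusion. Its time reversal on $[0,1]$ solves the same equation, driven by another Brownian motion $\hat B$. Subtracting the two equations cancels the drift, as in Lyons and Zheng (1988):
$$\sqrt2\,(\bar X_t-\bar X_s)=(B_t-B_s)+(\hat B_{1-t}-\hat B_{1-s}).$$
Together with (2), this gives $\mathbb P(S(\bar X)>r)\le e^{CdL-cr^2}$. Since $\nu\le e^{CdL}\pi$, the same bound, with a larger $C$, holds on every unit interval of the path started from $\nu$. Integration gives the moments.

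For a start at $x$, drive $X$ and $\bar X$ by the same Brownian motion. Convexity gives $|X_t-\bar X_t|\le|x-\bar X_0|$ for all $t$. By (1), the difference moves with speed at most $\sqrt\Lambda\,|x-\bar X_0|$. On every unit interval, therefore,
$$S(X)\le S(\bar X)+(1+\sqrt\Lambda)|x-\bar X_0|,$$
which gives the remaining bounds. ∎

## Appendix F: Proof of Corollary 1

Let $R_0=C_0\sqrt{dL}$. Fix a smooth function $\vartheta$ on $[0,\infty)$ that vanishes on $[0,1/2]$, has $0\le\vartheta''\le C$, and satisfies $\vartheta''(t)\ge1$ and $\vartheta'(t)\ge t$ for $t\ge1$. Put $\Theta(x)=R_0^2\vartheta(|x|/R_0)$. The functions $u_i+\Theta$ satisfy Conditions 1 and 2 with $C\Lambda$ in place of $\Lambda$. Theorem 1 therefore supplies exact draws from $e^{-U-\Theta}/\mathcal Z'$, where $\mathcal Z'\le\mathcal Z$.

In each trial, obtain such a draw $x'$ and take one of the following actions, each with probability $1/2$.

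- If $|x'|\le R_0/2$, output $x'$.
- Draw $x$ from the density $\ell(x)\propto e^{-|x|}$. If $|x|>R_0/2$, output $x$ with probability $\nu(x')e^{U(x')-U(x)}/\ell(x)$.

Since $\Theta$ vanishes on the ball of radius $R_0/2$, which contains the cube, a trial outputs with sub-probability density $e^{-U}/(2\mathcal Z')$. This is proportional to $\pi$ and has mass at least $1/2$.

It remains to implement the last coin. For large $C_0$, we have $U\ge R_0^2/16$ on the sphere of radius $R_0/2$. Convexity and $U(0)=0$ then give $U(x)\ge R_0|x|/8$ outside that sphere. Also $\nu e^U\le e^{CdL}$ and $1/\ell(x)\le e^{CdL+|x|}$. The required probability is therefore at most $\frac13e^{-R_0^2/64}$ when $C_0$ is large.

First toss a coin of probability $e^{-R_0^2/64}$. If it succeeds and $x'$ lies in the cube, apply Lemma 1(a) to the remaining factor, whose estimator is bounded by $C(R_0^2+\Lambda|x|^2)$. For large $C_0$ the expected cost of this step is bounded by a constant. ∎
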